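# Critic Size Required for Convergence of Least-Squares Heuristic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies how large a critic must be for Heuristic Dynamic Programming (HDP) to converge when the internal dynamics of the plant are unknown. HDP (Werbos, 1992) is value iteration implemented with a critic neural network (NN) and an action NN. (Al-Tamimi et al., 2009) proved convergence for discrete-time input-affine systems, assuming that every update is solved exactly. In their implementation, the critic is a linear combination of L fixed activation functions, fitted by least squares on sampled states or by integration over a compact set. This fit is exact for the linear quadratic regulator (LQR). The question here is how far beyond the LQR it remains convergent.

The exact iteration is well understood (Lincoln & Rantzer, 2006), (Bertsekas, 2017), (Granzotto et al., 2026). Analyses of the inexact iteration, such as (Heydari, 2016), assume a bound on the fitting error at every step. Divergence for particular approximators was shown in (Boyan & Moore, 1995), (Tsitsiklis & Van Roy, 1996) and (Fairbank & Alonso, 2012), while (Gordon, 1995) proved convergence for averaging approximators. (Perdomo et al., 2022) characterize the success of fitted policy evaluation for given features and data. The lower bounds of (Wang et al., 2021) and (Amortila et al., 2020) use features and data chosen by an adversary.

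The closest work is (Zanette, 2021), who proves that every batch algorithm needs exponentially many query points on certain discounted problems, even with the best sampling distribution. The idea of hiding information in a spherical cap is taken from there. That bound counts the support of the distribution, so it does not restrict a critic trained by integration.

In this paper the designer chooses both the activations and the training measure, and all integrals are exact. Only plants with an exactly quadratic optimal value function $V^*$ are considered, so $n(n+1)/2$ neurons represent the solution. The state cost is $|x|^2$. The lower bounds hold for every constant input matrix $B$ with $n_0=n-\operatorname{rank}B\ge2$. Throughout, $c$ and $C$ denote positive absolute constants.

1. **Neurons for contractive plants.** Convergence for all drifts with Lipschitz constant $a<1$ requires $c\,a^2\exp(c\,a^4n_0)$ neurons. For small $a$, there is a critic with $Cn^4\exp(Ca^4n\log(1/a))$ neurons that converges, provided the action update respects a known input bound.
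2. **Training states for contractive plants.** A finite training set must contain $\exp(c\,a^2n_0)$ states. For $a\le1/2$, a set of $Cn^5\exp(2a^2n)$ states suffices.
3. **General plants.** For the plants with $V^*\le\gamma|x|^2$, put
$$\Gamma=2\gamma-2+1/\gamma .$$
More than $\Gamma^{(n_0-1)/2}/(6(n_0+1))$ neurons are necessary, and $Cn^5\log(2\Gamma)\,\Gamma^{(n-1)/2}$ are sufficient. For a fixed number of inputs, the base of the exponential is therefore exact.

Section two defines the plants and Section three the algorithm. Section four proves the lower bounds. Section five constructs the convergent critics, and Section six gives two examples.

## 2. The discrete-time HJB equation

Let $n\ge2$, and let $f$ and $g$ be continuous with $f(0)=0$. The plant and the optimal value are

$$x_{k+1}=f(x_k)+g(x_k)u_k,\qquad V^*(x_0)=\inf_{(u_k)}\sum_{k\ge0}\left(|x_k|^2+u_k^TRu_k\right),\tag{1}$$

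where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $R>0$. Any positive definite state weight reduces to this one by a change of coordinates. The Hamilton-Jacobi-Bellman (HJB) equation reads

$$S(x):=V^*(x)-|x|^2=\inf_u\left\{u^TRu+V^*(f(x)+g(x)u)\right\}.\tag{2}$$

**Definition 1.** Quadratic-value plants: for $\gamma>1$, the class $\mathcal Q(\gamma)$ consists of the plants with $V^*(x)=x^TPx$ and $P\le\gamma I$.

For these plants $P\ge I$, and (2) has a unique minimizer $u^*(x)$.

**Definition 2.** Contractive plants: for $0<a<1$, the class $\mathcal C(a,B)$ consists of the plants for which $g\equiv B$, $V^*$ is a quadratic form, and $|f(x)-f(x')|\le a|x-x'|$ on $\mathbb R^n$.

Applying the zero input shows that $\mathcal C(a,B)\subset\mathcal Q(1/(1-a^2))$.

## 3. The HDP algorithm with a least-squares critic

A critic consists of continuous activations $\phi=[\phi_1\cdots\phi_L]^T$ on $\mathbb R^n$ and a finite positive measure $\mu$ with compact support. The activations are linearly independent in $L^2(\mu)$. The fit of a function $h$ is

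$$\Pi h=\phi^T\left(\int\phi\phi^Td\mu\right)^{-1}\int\phi h\,d\mu.\tag{3}$$

Lebesgue measure on a compact set gives equation (32) of (Al-Tamimi et al., 2009). A counting measure gives their sampled version. Starting from $\hat V_0=0$, HDP computes

$$d_i(x)=|x|^2+\min_u\left\{u^TRu+\hat V_i(f(x)+g(x)u)\right\},\qquad \hat V_{i+1}=\Pi d_i.\tag{4}$$

A minimizer is denoted by $\hat u_i(x)$.

**Definition 3.** Convergent critic: a critic is convergent on a class if, for every plant in the class, the minima in (4) exist on the support of $\mu$ and $\hat V_i\to V^*$ pointwise on $\mathbb R^n$.

The critic may depend on $n,a,\gamma,B$ and $R$, but not on the unknown $f$.

**Assumption 1.** The span of the activations contains all quadratic forms.

This assumption is necessary for convergence on either class, even with $B$ fixed. To see this, put $G=BR^{-1}B^T$ and take $P>I$ close to $I$. The linear drift with matrix $A=(P^{-1}+G)^{1/2}(P-I)^{1/2}$ has small norm, and $P$ solves its Riccati equation $P=I+A^T(P^{-1}+G)^{-1}A$. A finite-dimensional space is closed under pointwise limits. The span therefore contains $x^TPx$ for an open set of matrices $P$, and hence for all symmetric $P$.

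## 4. Divergence of the HDP algorithm

In this section Assumption 1 holds, $g\equiv B$, and $n_0=\dim\ker B^T\ge2$. For orthonormal $e_1,e_2\in\ker B^T$, write

$$q_1(x)=(e_1^Tx)^2,\qquad q_2(x)=|x|^2-q_1(x),\qquad \mathcal H=\operatorname{span}\{q_1,q_2\}.$$

The first lemma produces nonlinear plants on which HDP is a linear recursion in $\mathcal H$.

**Lemma 1.** Let $1<p_1<p_2$. Let $h_1,h_2\ge0$ be continuous, with

$$h_1+h_2=(p_1-1)q_1+(p_2-1)q_2,\qquad \Pi h_1,\ \Pi h_2\in\mathcal H.$$

Define the drift $f$ and the linear map $T$ on $\mathcal H$ by

$$f=\sqrt{h_1/p_1}\;e_1+\sqrt{h_2/p_2}\;e_2,\qquad Tq_j=\Pi h_j/p_j.\tag{5}$$

Then $V^*=p_1q_1+p_2q_2$, $u^*=0$ and $TV^*=V^*-|x|^2$. As long as the minima in (4) exist, $u=0$ attains them and

$$\hat V_{i+1}-\hat V_i=T^i|x|^2.\tag{6}$$

**Proof:** Let $U=c_1q_1+c_2q_2$. Since $Bu$ is orthogonal to $e_1$ and $e_2$,

$$u^TRu+U(f+Bu)=c_1h_1/p_1+c_2h_2/p_2+u^T(R+c_2B^TB)u.\tag{7}$$

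For $c_j=p_j$, this gives $U(x_k)\le|x_k|^2+u_k^TRu_k+U(x_{k+1})$, with equality when $u_k=0$. The zero input therefore costs at most $U(x_0)$. Any input of finite cost has $x_k\to0$, and so costs at least $U(x_0)$. This identifies $V^*$ and $u^*$, and $TV^*=\Pi(h_1+h_2)=V^*-|x|^2$.

For general $U$, if (7) has a minimum in $u$, it is attained at zero. By induction, $\hat V_i\in\mathcal H$ and $\hat V_{i+1}=|x|^2+T\hat V_i$, which gives (6). ■

Let $\sigma$ be the uniform probability on the unit sphere of $\ker B^T$. For $x\in\mathbb R^n$ and $0<s<1$,

$$\sigma\{e:(e^Tx)^2>(1-s)|x|^2\}\le s^{(n_0-1)/2}.\tag{8}$$

The worst case is a unit vector $x\in\ker B^T$. Then $1-(e^Tx)^2$ has density proportional to $t^{(n_0-3)/2}(1-t)^{-1/2}$, and the substitution $t=st'$ gives (8).

Define the cap function

$$b_e(x)=\max\{0,\ (e^Tx)^2-(1-s)|x|^2\}.$$

A critic with few neurons confuses some cap function with a function that is small together with its gradient.

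**Lemma 2.** For every $0<s<1$, there exist a unit vector $e_1\in\ker B^T$ and a locally Lipschitz $w$ such that $\Pi w=\Pi b_{e_1}$ and

$$|w(x)|\le Ls^{(n_0+1)/2}|x|^2,\qquad |\nabla w(x)|\le2Ls^{(n_0-1)/2}|x|\quad\text{a.e.}$$

**Proof:** The map $v(e)=\Pi b_e$ is continuous. Let $E$ be the span of its values. If $E=\{0\}$, take $w=0$. Otherwise consider

$$Z=\left\{\int\chi(e)v(e)\,d\sigma(e):\ |\chi|\le1\right\}.$$

This set is compact, convex and symmetric. Its support function at a nonzero functional $\xi$ on $E$ is $\int|\xi(v(e))|\,d\sigma>0$. Hence $Z$ is the unit ball of a norm on $E$.

By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals $\xi_j$ have norm one. Therefore

$$\int\|v(e)\|\,d\sigma\le\sum_j\int|\xi_j(v(e))|\,d\sigma=\dim E\le L.$$

Choose $e_1$ with $\|v(e_1)\|\le L$. Then $v(e_1)=\int\chi v\,d\sigma$ for some $|\chi|\le L$. Put $w=\int\chi(e)b_e\,d\sigma(e)$. Fubini's theorem gives $\Pi w=\Pi b_{e_1}$.

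Finally, $0\le b_e\le s|x|^2$, and $|\nabla b_e|\le2|x|\,\mathbf 1_{\{b_e>0\}}$ a.e. Integrating in $e$ and using (8) proves both bounds. ■

The lemma needs no bound on the norm or conditioning of $\Pi$. It is related in spirit to the rank lower bounds of (Figiel et al., 1988) for bounded operators that fix a subspace.

### 4.1 Contractive plants

**Theorem 1.** Let $0<a<1$ and $n_0\ge2$, and let Assumption 1 hold. Suppose that either

a) the critic has $L\le\dfrac{a^2}{256}\exp\dfrac{a^4(n_0-1)}{8192}$ neurons, or

b) the measure $\mu$ is supported on $N\le\exp\dfrac{a^2(n_0-1)}{512}$ states.

Then there is a plant in $\mathcal C(a,B)$ for which $\hat u_i=u^*=0$ at every iteration, and yet, for some $\beta>0$,

$$\hat V_{i+1}(x)-\hat V_i(x)\ge\beta\,(1.8)^i|x|^2\qquad\text{for all }i\text{ and }x.$$

**Proof:** Put $\delta=a^2/64$. We first find $e_1$ and a locally Lipschitz $\psi$ with

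$$\Pi\psi=q_1,\qquad|\psi|\le\tfrac12\delta|x|^2,\qquad|\nabla\psi|\le3\delta|x|\quad\text{a.e.}\tag{9}$$

In case a), apply Lemma 2 with $s=1-\delta^2$, so that $Ls^{(n_0-1)/2}\le\delta/4$. Take

$$\psi=q_1-b_{e_1}+w=\min\{q_1,\delta^2|x|^2\}+w.$$

The minimum is at most $\delta^2|x|^2$, and its gradient is at most $2\delta|x|$. Thus (9) holds.

In case b), we use a random direction as in (Johnson & Lindenstrauss, 1984), followed by the extension formula of (McShane, 1934). Let $z_j$ be the nonzero training states, normalized to unit length. Up to sign, there are at most $N^2$ nonzero vectors $v=z_j\pm z_l$. Since $N^2(1-\delta/2)^{(n_0-1)/2}<1$, (8) provides an $e_1$ with $(e_1^Tv)^2\le\delta|v|^2/2$ for all of them. Hence $q_1(z_j)\le\delta/2$, and

$$|q_1(z_j)-q_1(z_l)|=|e_1^T(z_j-z_l)|\,|e_1^T(z_j+z_l)|\le\delta|z_j-z_l|.$$

The function

$$H(z)=\min\Big\{\delta/2,\ \min_j\big(q_1(z_j)+\delta|z-z_j|\big)\Big\}$$

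is nonnegative and $\delta$-Lipschitz, and it agrees with $q_1$ at every $z_j$. So $\psi(x)=|x|^2H(x/|x|)$ agrees with $q_1$ on the training set and satisfies (9).

In both cases, now set

$$p_1=1+4\delta,\qquad p_2=1+5\delta,\qquad h_1=2\delta|x|^2+2\psi,\qquad h_2=2\delta q_1+3\delta q_2-2\psi.\tag{10}$$

Then $h_1,h_2\ge\delta|x|^2$, and Lemma 1 applies. Also $|\nabla h_1|\le10\delta|x|$ and $|\nabla h_2|\le12\delta|x|$. The drift (5) is continuous, is locally Lipschitz away from zero, and satisfies

$$\|Df\|^2\le\sum_j\frac{|\nabla h_j|^2}{4h_j}\le61\delta<a^2\quad\text{a.e.}$$

The plant therefore belongs to $\mathcal C(a,B)$.

Using $\Pi\psi=q_1$, one finds

$$Tq_1=\frac2{p_1}q_1+\frac{2\delta}{p_1}|x|^2,\qquad T|x|^2=\frac\delta{p_2}\left(\frac2{p_1}-1\right)q_1+\frac\delta{p_2}\left(5+\frac{2\delta}{p_1}\right)|x|^2.$$

All four coefficients are positive, and $2/p_1>1.8$. By (6) and (7), all iterates are nonnegative and zero is always the unique minimizer. The $q_1$ coefficient of $T^i|x|^2$ is positive for $i\ge1$ and grows by a factor of at least $1.8$ per step. The next $|x|^2$ coefficient is at least $2\delta/p_1$ times it. This proves the claim. ■

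**Remark 1.** Zero action weights solve every action update in Theorem 1 exactly. The theorem therefore holds with any action NN that is linear in its weights, and under any input constraint that allows $u=0$.

**Remark 2.** For $B=0$, divergence also occurs with a real-analytic $a$-Lipschitz drift, although $V^*$ need no longer be exactly quadratic. Convolve $f$ with a narrow Gaussian and subtract the value at zero. This perturbs the matrix $V\mapsto\Pi(V\circ f)$ on the span arbitrarily little. Choose $\varrho\in(1,1.8)$ that is not the modulus of an eigenvalue. The spectral projection of $|x|^2$ onto the eigenvalues of modulus above $\varrho$ is nonzero by Theorem 1, and it stays nonzero under small perturbations.

### 4.2 General plants with a quadratic value function

**Theorem 2.** Let $\gamma>1$, $\Gamma=2\gamma-2+1/\gamma$ and $n_0\ge2$, and let Assumption 1 hold. Suppose that

$$L\le\frac{\Gamma^{(n_0-1)/2}}{6(n_0+1)}.$$

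Then there is a plant in $\mathcal Q(\gamma)$, with $g\equiv B$, for which either the critic weights are unbounded or some minimization in (4) has no solution. For $B=0$ the weights are unbounded.

**Proof:** Put $\theta_0=\gamma/(2\gamma-1)\in(1/2,1)$, so that $\Gamma=1+(\gamma-1)/\theta_0$. Let

$$\eta=\frac1{2(n_0+1)},\quad p_1=1+2\eta,\quad p_2=\gamma,\quad \Delta=p_2-p_1,\quad\theta=\theta_0p_1^2,\quad s=\frac\theta{\theta+\Delta}.$$

Here $\Delta>0$. Otherwise $\Gamma\le1+2/(n_0+1)$, and the hypothesis would force $L<1$. Moreover,

$$p_1^2/s=p_1^2+(\gamma-1-2\eta)/\theta_0\ge\Gamma.$$

Take $e_1$ and $w$ from Lemma 2. Since $p_1^{n_0+1}<3$, for $x\ne0$ we have

$$(\theta+\Delta)|w|\le\theta Ls^{(n_0-1)/2}|x|^2\le Lp_1^{n_0+1}\Gamma^{-(n_0-1)/2}|x|^2<\eta|x|^2.$$

Consequently both functions

$$h_2=\eta|x|^2+\min\{\theta q_1,\Delta q_2\}+(\theta+\Delta)w,\qquad h_1=2\eta|x|^2+\Delta q_2-h_2$$

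are nonnegative. The minimum equals $\theta q_1-(\theta+\Delta)b_{e_1}$, so $\Pi h_2=\eta|x|^2+\theta q_1$. Lemma 1 applies, with

$$Tq_1=\frac{(\eta-\theta)q_1+(\eta+\Delta)q_2}{p_1},\qquad Tq_2=\frac{(\eta+\theta)q_1+\eta q_2}\gamma.$$

Expanding the determinant gives

$$p_1\gamma\det(I+T)=p_1(\gamma+2\eta)-(2\gamma-1)\theta=-2\eta p_1(\gamma-1)<0.$$

So $T$ has a real eigenvalue $\lambda<-1$. Let $\xi\neq0$ be a functional on $\mathcal H$ with $\xi T=\lambda\xi$. Lemma 1 gives $\xi(|x|^2)=(1-\lambda)\xi(V^*)$. Since $|x|^2$ and $V^*$ span $\mathcal H$, it follows that $\xi(|x|^2)\ne0$. If all the minima exist, as they do for $B=0$, then (6) is unbounded. ■

Letting $\gamma\to\infty$ shows that, already for $n_0=2$, no finite critic converges on all plants with a quadratic value function.

## 5. Neural network approximations that converge

Both critics in this section have even $C^1$ activations that vanish at the origin, as required in (Al-Tamimi et al., 2009).

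### 5.1 An integrated critic for contractive plants

Let $\mu$ be Lebesgue measure on the unit ball. Fix $s$ with $1/(4\sqrt n)\le s\le1/4$, and put $K=\lceil8s^2n\rceil+2$. Choose a smooth $\zeta:[0,\infty)\to[s,1]$ equal to $s$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The activations are

$$|x|^2\qquad\text{and}\qquad|x|^2\,\zeta(|x|)^{\ell-2}\,Y(x/|x|),\tag{11}$$

where $\ell$ is even, $2\le\ell\le K$, and $Y$ runs through an orthonormal basis of the spherical harmonics of degree $\ell$. They are mutually orthogonal and satisfy Assumption 1. High harmonics are thus fitted in the outer shell but damped near the origin, where the successor states lie.

We use the following standard facts (Stein & Weiss, 1971, Chapter IV). Norms on the sphere refer to the uniform probability, and $h_\ell$ is the degree-$\ell$ component of $h$.

- The harmonics of degree $\ell$ have dimension $N_\ell\le\binom{n+\ell-1}\ell$. Hence $\sum_\ell N_\ell t^\ell\le(1-t)^{-n}$ for $0<t<1$.
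- One has $\|h_\ell\|_\infty\le\sqrt{N_\ell}\,\|h_\ell\|_2$ and $\ell(\ell+n-2)\|h_\ell\|_2^2\le\|\nabla h\|_2^2$.
- The Poisson integral $\mathcal P_sh(\omega)=\sum_\ell s^\ell h_\ell(\omega)$ equals $\mathbb E\,h(Z)$, where $Z$ is distributed by harmonic measure from the point $s\omega$.

Put $\|h\|_*=\|h\|_\infty+\|\nabla h\|_\infty$. Bernstein's inequality on great circles gives

$$\|h_\ell\|_*\le(\ell+1)\sqrt{N_\ell}\,\|h_\ell\|_2.\tag{12}$$

**Lemma 3.** There is an absolute constant $C_1\ge1$ with the following property. If $\varepsilon(0)=0$ and $\varepsilon$ is $r$-Lipschitz on the ball of radius $r$ for every $r\le1$, then

$$|\nabla\Pi\varepsilon(y)|\le(C_1/s)|y|\qquad\text{for }|y|\le1/4.$$

**Proof:** The activations are even, so we may replace $\varepsilon$ by its even part. On the sphere, $h^r(\omega)=\varepsilon(r\omega)/r^2$ is bounded by 1 and is 1-Lipschitz. The same holds for $h=\int h^rd\nu$, where $d\nu=(n+4)r^{n+3}dr$ on $[0,1]$.

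By orthogonality, $\Pi\varepsilon(y)=|y|^2H(y/|y|)$ for $|y|\le1/4$, where

$$H=h_0+\sum_{2\le\ell\le K}s^{\ell-2}\int w_\ell(r)\,h^r_\ell\,d\nu,\qquad w_\ell=\frac{\zeta^{\ell-2}}{\int\zeta^{2\ell-4}d\nu}.$$

Split this as

$$H=h_0+\frac{\mathcal P_sh-h_0}{s^2}-\sum_{\ell>K}s^{\ell-2}h_\ell+\sum_{2\le\ell\le K}s^{\ell-2}\int(w_\ell-1)h_\ell^r\,d\nu.\tag{13}$$

The first term is a constant of size at most 1.

For the second term, let $O$ rotate $\omega$ to $\omega'$ in a two-dimensional plane, and let $J$ be the orthogonal projection onto that plane. Then $|Z-OZ|=|\omega-\omega'|\,|JZ|$. The function $|Jz|^2-2|z|^2/n$ is harmonic, so

$$\mathbb E|JZ|^2\le s^2+2/n\le36s^2.$$

Since $\mathcal P_sh(\omega')=\mathbb E\,h(OZ)$, the function $\mathcal P_sh-h_0$ is $6s$-Lipschitz. It has mean zero, so the second term has $\|\cdot\|_*$ norm at most $18/s$.

For the third term, $\|h_\ell\|_2\le n^{-1/2}\le4s$. Taking $t=4s^2$ in the dimension bound gives $s^\ell\sqrt{N_\ell}\le2^{-\ell}\exp(4s^2n)$. By (12) and the choice of $K$, this term has norm at most

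$$\frac4s\exp(4s^2n)\,(K+3)2^{-K}\le\frac Cs.$$

For the last term, $\nu[0,1/2]=2^{-n-4}$ implies $\int|w_\ell-1|\,d\nu\le2^{-n}$. Taking $t=1/4$ gives $\sqrt{N_\ell}\le2^\ell(4/3)^{n/2}$, and $s^{\ell-2}\le16\cdot4^{-\ell}$. By (12), this term has norm at most

$$16\cdot2^{-n}(4/3)^{n/2}\sum_\ell(\ell+1)2^{-\ell}\le C.$$

The lemma follows from $|\nabla\Pi\varepsilon(y)|\le2\|H\|_*|y|$. ■

The fit may be poor in the outer shell, so the action update must keep the successor out of it. The bound used for this purpose involves only the known matrix $B$, and it is vacuous for $B=0$.

**Theorem 3.** There is an absolute constant $a_0>0$ such that, for $0<a\le a_0$, some critic of the form (11) has

$$L\le Cn^4\exp\left(Ca^4n\log(1/a)\right)$$

and the following property. For every $B$, every $R>0$ and every plant in $\mathcal C(a,B)$, run (4) with the minimum taken over $|Bu|\le1/8$. Then the critic weights converge geometrically to those of $V^*$, and $\hat u_i\to u^*$ uniformly on the unit ball.

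**Proof:** Choose $a_0\le1/64$ with $8C_1a_0^2\le1/4$, and set $s=\max\{8C_1a^2,\ 1/(4\sqrt n)\}$. The dimension bound with $t=s^2$ gives

$$L\le s^{-2K}(1-s^2)^{-n}\le s^{-6}\exp\left(16s^2n\log(1/s)+2s^2n\right).$$

For either value of $s$, this is within the stated bound.

Put $D_i=\hat V_i-V^*$ and

$$M_i=\sup_{0<|y|\le1/4}|\nabla D_i(y)|/|y|.$$

We have $I\le P\le2I$ and $\hat V_1=|x|^2$, so $M_1\le2a^2/(1-a^2)\le1$. Suppose that $M_i\le1$. Then $\frac12|y|^2\le\hat V_i(y)\le\frac52|y|^2$ for $|y|\le1/4$.

For $|z|<1/32$, define the Lipschitz function

$$F(z)=\min_{|Bu|\le1/8}\{u^TRu+\hat V_i(z+Bu)\}.$$

Let $u$ be a minimizer, and put $y=z+Bu$ and $\lambda=\nabla\hat V_i(y)$. Comparison with $u=0$ gives $|y|\le\sqrt5|z|$. Hence $|Bu|<1/8$, and stationarity gives $u=-\frac12R^{-1}B^T\lambda$. Substituting into $\lambda=2Py+\nabla D_i(y)$ yields

$$\lambda=(I+PG)^{-1}\left(2Pz+\nabla D_i(y)\right).\tag{14}$$

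Wherever $F$ is differentiable, $\nabla F(z)=\lambda$, because the objective with this $u$ held fixed touches $F$ from above at $z$.

Define $F^*$ in the same way with $V^*$ in place of $\hat V_i$. Its minimizer is also interior, so by convexity $F^*$ is the unconstrained minimum. Now

$$(I+PG)^{-1}=P^{1/2}(I+P^{1/2}GP^{1/2})^{-1}P^{-1/2}$$

has norm at most $\sqrt2$. Therefore $|\nabla(F-F^*)(z)|\le4M_i|z|$ a.e.

By (2), $d_i-V^*=(F-F^*)\circ f$. This function vanishes at zero and is $4a^2M_ir$-Lipschitz on the ball of radius $r\le1$. Lemma 3 gives

$$M_{i+1}\le4C_1a^2M_i/s\le M_i/2.$$

The activations are linearly independent on $|y|\le1/4$, so the weights converge geometrically. Convergence of the controls follows from (14). ■

By Remark 1, Theorem 1 applies to this constrained algorithm too.

### 5.2 A sampled critic for general plants

Two published results are used.

- (Bourgain, 1991): if $X$ is a polynomial of degree at most two in a point drawn uniformly from a convex body of any dimension, then $(\mathbb EX^2)^{1/2}\le C\,\mathbb E|X|$.
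- (Haussler & Welzl, 1987), (Blumer et al., 1989): for a probability measure on $\mathbb R^D$ and $0<\epsilon\le1/2$, there are at most $CD\epsilon^{-1}\log(1/\epsilon)$ points of its support that meet every open halfspace of measure at least $\epsilon$.

The next lemma rests on a polyhedral approximation of the positive semidefinite cone. The order $\exp(\Theta(n))$ for such approximations was established, in the complex case, in (Aubrun & Szarek, 2017). Here the precise base is needed.

**Lemma 4.** For $\kappa>0$ there exist unit vectors $z_1,\dots,z_L$, with

$$L\le Cn^5\log(2+2/\kappa)\,(1+1/\kappa)^{(n-1)/2},$$

a probability vector $\pi$, and smooth even functions $\alpha_j\ge0$ on the unit sphere, such that

$$\sum_j\pi_jz_jz_j^T=\frac In,\qquad\sum_j\alpha_j(y)z_jz_j^T=Y_y:=yy^T+\frac\kappa nI,\qquad\alpha_j(z_l)=\mathbf 1_{j=l}+\kappa\pi_j.\tag{15}$$

**Proof:** Let $|y|=1$, and let $H\ne0$ be symmetric with $\operatorname{tr}(HY_y)\le0$. Draw $v$ uniformly from the ball of radius $r$ in $y^\perp$, where $r^2=(n+1)\kappa/(n+\kappa)$. Then

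$$\mathbb E\,(y+v)(y+v)^T=\frac n{n+\kappa}Y_y.$$

So $X=(y+v)^TH(y+v)$ is a nonzero polynomial with $\mathbb EX\le0$. By the Cauchy-Schwarz inequality,

$$\tfrac12\mathbb E|X|\le\mathbb E\max\{0,-X\}\le(\mathbb EX^2)^{1/2}\Pr(X<0)^{1/2}.$$

Bourgain's inequality then gives $\Pr(X<0)\ge c$.

Central projection of this ball onto the sphere has Jacobian at least $(1+r^2)^{-n/2}$. The area of the sphere is at most $2n$ times the volume of the unit ball of $\mathbb R^{n-1}$. Also

$$1+r^2\le n+2,\qquad1+r^{-2}\le\left(1+\tfrac1{n+1}\right)(1+1/\kappa).$$

Hence $\{z:z^THz<0\}$ has normalized area at least

$$\frac{c\,r^{n-1}}{2n(1+r^2)^{n/2}}\ge c'n^{-3/2}(1+1/\kappa)^{-(n-1)/2},$$

with $c'>0$ absolute. These sets are halfspaces in the variable $zz^T$. The second quoted result provides points $z_j$, in the stated number, that meet all of them. Discard repetitions up to sign.

By separation, every $Y_y$ is interior to the cone generated by the matrices $z_jz_j^T$. Averaging over an orthonormal basis shows the same for $I/n$. An interior point is a combination of all the generators with strictly positive coefficients. This gives $\pi>0$, and taking traces gives $\sum\pi_j=1$.

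For each $y_0$, choose a strictly positive solution $\alpha$ of the middle equation in (15), using the prescribed one when $y_0=\pm z_l$. The map $\alpha\mapsto\sum\alpha_jz_jz_j^T$ is onto. A right inverse therefore extends this solution to a smooth, even, positive solution near $\pm y_0$. Shrink the neighbourhoods so that each $\pm z_l$ lies only in its own. A smooth even partition of unity completes the construction. ■

**Theorem 4.** Let $\gamma>1$ and $\Gamma=2\gamma-2+1/\gamma$. There is a critic with

$$L\le Cn^5\log(2\Gamma)\,\Gamma^{(n-1)/2}$$

neurons and equally many training states such that, for every $R>0$ and every plant in $\mathcal Q(\gamma)$, the iteration (4) satisfies

$$|\hat V_i(x)-V^*(x)|\le\left(1-\frac1{n\gamma}\right)^iV^*(x),\qquad\hat u_i(x)\to u^*(x),\qquad x\in\mathbb R^n.$$

**Proof:** Put

$$\rho=1-\frac1\gamma,\qquad\theta_0=\frac1{1+\rho}=\frac\gamma{2\gamma-1},\qquad\kappa=\frac{(1-1/n)\theta_0}{\gamma-1}.$$

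Then $1+1/\kappa\le\Gamma/(1-1/n)$, so Lemma 4 gives the stated size. Train on the points $z_j$ with the activations

$$\phi_j(x)=|x|^2\left(\alpha_j(x/|x|)-\kappa\pi_j\right).$$

By (15), the least-squares fit is $\Pi h=\sum_jh(z_j)\phi_j$, and it reproduces quadratic forms.

Let $M_i=(1-1/(n\gamma))^i$. We show by induction that there are $t_+,t_-\ge0$ with

$$-t_-V^*\le\hat V_i-V^*\le t_+V^*,\qquad\max\{t_+,\ t_-,\ \theta_0(t_++t_-)\}\le M_i.\tag{16}$$

For $i=0$, take $t_+=0$ and $t_-=1$. Assume (16). Then $\hat V_i\ge0$, so the minima in (4) exist. Following the comparison argument of (Lincoln & Rantzer, 2006), the objective in (4) lies between $1-t_-$ and $1+t_+$ times the objective in (2). Hence

$$-t_-S\le d_i-V^*\le t_+S.$$

Write $\varepsilon_j=(d_i-V^*)(z_j)$, and define

$$A_\pm=\kappa\sum_j\pi_j\left(t_\pm S(z_j)\mp\varepsilon_j\right)\ge0.$$

Since $S(z_j)\le\gamma-1$,

$$A_++A_-\le\kappa(\gamma-1)(t_++t_-)\le(1-1/n)M_i.\tag{17}$$

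For $|y|=1$, (15) gives $\sum\alpha_j(y)S(z_j)=S(y)+\kappa\sum\pi_jS(z_j)$. Therefore

$$-t_-S(y)-A_-\le\hat V_{i+1}(y)-V^*(y)\le t_+S(y)+A_+.$$

On the sphere, $V^*=S+1$ and $0\le S/V^*\le\rho$. By homogeneity, the first part of (16) holds at step $i+1$ with

$$t_\pm'=\max\{A_\pm,\ \rho t_\pm+(1-\rho)A_\pm\}.$$

By (17), $t'_\pm\le(\rho+(1-\rho)(1-1/n))M_i=M_{i+1}$. If both maxima are attained at their second entries, the same computation gives $\theta_0(t_+'+t_-')\le M_{i+1}$. Otherwise,

$$\theta_0(t_+'+t_-')\le\theta_0(\rho M_i+A_++A_-)\le(1-\theta_0/n)M_i\le M_{i+1},$$

because $\theta_0\ge1/\gamma$. This proves (16).

Finally, for $i\ge1$ the objective in (2) at $\hat u_i(x)$ is at most $(1+M_i)/(1-M_i)$ times its minimum. It is a strictly convex quadratic in $u$, so $\hat u_i(x)\to u^*(x)$. ■

For $a\le1/2$ and $\gamma=1/(1-a^2)$, one has $\Gamma\le(1+a^2)/(1-a^2)\le\exp(4a^2)$. Thus $Cn^5\exp(2a^2n)$ training states suffice on $\mathcal C(a,B)$. For a fixed number of inputs, this matches Theorem 1 b) up to the constant in the exponent and a polynomial factor.

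## 6. Examples

### 6.1 An explicit plant that defeats the LQR critic

Take the quadratic monomials as activations, Lebesgue measure on the unit ball, and any unit vector $e_1\in\ker B^T$. Let $t$ be one coordinate of a uniform point on the sphere. Then

$$\mathbb Et^2=\frac1n,\qquad\mathbb E|t|^3=\frac{2\,\mathbb E|t|}{n+1},\qquad\mathbb Et^4=\frac3{n(n+2)}.$$

By symmetry, fitting $|x|\,|e_1^Tx|$ amounts to regressing $|t|$ on $1$ and $t^2$. This shows that

$$\psi(x)=\frac{|x|\,|e_1^Tx|}{\beta_n}-\frac{|x|^2}{n+2},\qquad\beta_n=\frac{n(n+2)}{2(n+1)}\,\mathbb E|t|\sim\sqrt{\frac n{2\pi}},$$

satisfies (9) with $\delta=2/\beta_n$. For large $n$, equations (10) and (5) give a closed-form plant with Lipschitz constant $O(n^{-1/4})$ on which this critic diverges.

### 6.2 A single-input plant with twenty states

Let $n=20$, $\operatorname{rank}B=1$ and $\gamma=10$. Then $\Gamma=18.1$, and Theorem 2 rules out every critic with at most $18.1^9/120\approx1.7\times10^9$ neurons. This includes the critic formed by all monomials of even degree from 2 to 14, under any training measure for which (3) is defined. The optimal value function itself needs only 210 neurons.

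## 7. Conclusion

Replacing the exact value update of HDP by a least-squares critic fixed in advance has an exponential price in $n-\operatorname{rank}B$. This is so even when the optimal value is quadratic, the action update is exact, and the drift has an arbitrarily small fixed Lipschitz constant.

For a fixed number of inputs and fixed $\gamma$, the least convergent critic on $\mathcal Q(\gamma)$ has $(2\gamma-2+1/\gamma)^{n/2}$ neurons, up to polynomial factors. On contractive plants with small $a$, the exponent is of order $a^2n$ for the number of training states. For the number of neurons, with the input bound of Theorem 3, it lies between the orders $a^4n$ and $a^4n\log(1/a)$. Polynomially many neurons therefore suffice when $a=O(n^{-1/4})$, and do not suffice when $a^4n/\log n\to\infty$.

The factor $\log(1/a)$ remains open. The lower bounds do not cover activations or training sets that are adapted to the observed plant.
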